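\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{booktabs,cite}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\DontPrintSemicolon
\newtheorem{assumption}{Condition}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\Align}{\textsc{Align}}

\begin{document}

\title{TALOS: Optimal Label Complexity for Federated Learning with Private Data and Private Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{TALOS: Optimal Model-Agnostic Federated Learning}
\institute{}
\maketitle

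\begin{abstract}
In model-agnostic federated learning, clients disclose neither their data nor their architectures, and collaborate by exchanging pseudo-labels on a public unlabeled pool. We determine how many labels such collaboration can save. Consider $N$ clients, $K$ unknown labeling functions, arbitrary private model classes of log-cardinality $d$, target risk $\eps$, and a budget of $C$ bits per client. We introduce TALOS, a pseudo-label-only protocol in which only $O(Kd/\log C)$ clients train from scratch. Every other client obtains an accurate model in its own class from $O(\log(NC)/\eps)$ labels. The guarantee needs only realizability, one-sided coverage by the pool, and polynomially large $C$. We prove a matching lower bound for all protocols, whatever their messages. With polynomial communication, the minimax number of labels is therefore $\tilde\Theta((N+d\min\{N,Kd\})/\eps)$. If instead the server's class is public and clients have unlabeled data, pseudo-labels achieve $\tilde O((N+Kd)/\eps)$, the rate obtained by pooling all data. Thus hiding the data costs only logarithmic factors, while hiding the architectures as well costs a factor of up to $\tilde\Theta(d)$.
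\end{abstract}

\section{Introduction}

A client joins a federated learning (FL) system to obtain a good model from fewer labels than it would need alone. Most FL methods deliver this by aggregating parameters, which ties all participants to compatible architectures. \emph{Model-agnostic} methods remove the tie: each party keeps its model to itself and reports only predictions on public unlabeled inputs~\cite{fedmd,comet,fedct,cosmos}.

This raises a basic statistical question. \emph{How much of the benefit of pooling data survives when both the data and the architectures stay private?} Pooling gives a clear benchmark. If $N$ clients share $K$ labeling functions from a class of complexity $d$, then $\tilde O((N+Kd)/\eps)$ pooled labels give every client risk $\eps$~\cite{dengqiao}. Local training needs about $Nd/\eps$.

Our starting point is COSMOS, due to Rachmut et al.~\cite{cosmos}, who seek general conditions under which pseudo-label exchange reduces personalization risk. Their contraction theorem leaves three issues open. First, it requires expansion, strong convexity, margins, two-sided density ratio bounds, and pseudo-labelers whose error is already at most $1/3$. Second, its bound does not improve as clients are added, so it does not measure the value of collaboration. Third, it has no accompanying lower bound.

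We resolve these issues with TALOS (\textbf{T}uple-wise \textbf{AL}ignment of \textbf{O}utput\textbf{S}) and a matching impossibility result. The central obstacle is that nobody knows which public inputs resemble a given client's data. The server may hold a model that is accurate for the client and wrong elsewhere. The client cannot run this model, may be unable to imitate it on the whole pool, and cannot tell which part to imitate. TALOS has the two parties match the \emph{joint} predictions of their ensembles on tuples of public inputs. This transfers accuracy on every region of the pool at once, and each failure to match teaches the server something about the true labels.

Our contributions, summarized in Table~\ref{tab:results}, are as follows.
\begin{enumerate}
\item \textbf{Algorithmic Framework.} For arbitrary private classes, TALOS lets all but $O(Kd)$ clients learn from a number of labels only logarithmic in $d$ (Theorem~\ref{thm:upper}). It needs no expansion, convexity, margin, or separation between clusters.
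\item \textbf{Matching Lower Bound.} Every protocol with $C$ bits per client needs $\Omega(\frac d\eps\min\{N,Kd/\log C\})$ labels in the worst case (Theorem~\ref{thm:lower}). TALOS attains this term up to a constant factor.
\item \textbf{The Price of Private Architectures.} With a public server class, pseudo-labels recover the pooled rate up to logarithmic factors (Theorem~\ref{thm:public}). The loss is thus due to the privacy of the architectures.
\end{enumerate}
The results concern labels and bits. We do not claim computational efficiency. ``Private'' means undisclosed and does not refer to differential privacy.

\begin{table}[t]
\centering
\caption{Total labels needed for risk $\eps$ at every client. The last two rows assume polynomial communication.}
\label{tab:results}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{llll}
\toprule
Data & Model classes & Labels & Source\\
\midrule
pooled & public & $\tilde O((N+Kd)/\eps)$ & \cite{dengqiao}\\
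private & server's is public & $\tilde O((N+Kd)/\eps)$ & Thm.~\ref{thm:public}\\
private & private & $\tilde\Theta((N+d\min\{N,Kd\})/\eps)$ & Thms.~\ref{thm:upper},~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Theory for Model-Agnostic FL.}
FedMD~\cite{fedmd}, COMET~\cite{comet}, FedCT~\cite{fedct} and COSMOS~\cite{cosmos} all communicate through a public pool. The analysis of COSMOS builds on the self-training theory of Wei et al.~\cite{wei}. Afonin and Karimireddy~\cite{afonin} ask whether model-agnostic protocols can emulate training on the combined data, and study two agents running kernel regression. Dubey and Huo~\cite{dubey} obtain pooled parametric rates for logit distillation under regularity assumptions. We know of no earlier minimax result for general private classes.

\smallskip
\noindent\textbf{Collaborative PAC Learning.}
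We count labels as in Blum et al.~\cite{bhpq}, whose model Deng and Qiao~\cite{dengqiao} extend to $K$ labeling functions. Their general algorithms pool examples and use one known class. Communication-efficient variants~\cite{bhr} and distributed boosting~\cite{balcan,kane} also transmit examples. Testing existing models and training from scratch only on failure is an idea from lifelong learning~\cite{bbv,pentina}. Deng and Qiao apply it when clients have a common class and identical input distributions. TALOS keeps this outer loop and needs neither assumption.

\smallskip
\noindent\textbf{Techniques.}
Our server update is an entropy projection, as in totally corrective boosting~\cite{totalboost}, followed by mixing with the previous distribution, as in~\cite{bousquet}. Finding a hidden sample of one distribution inside a sample of another is a standard device in smoothed analysis~\cite{hrs}. The lower bound uses the cut-and-paste property~\cite{bjks} and is related to hide-and-seek problems~\cite{shamir,dagan}. The predictor in Theorem~\ref{thm:public} is a progressive mixture~\cite{yangbarron}.

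\section{Model}

There are $N$ clients, a server, an input space $\cX$, and $M\ge2$ labels. Client $i$ has an input distribution $\cD_i$. Its labels are given by $y_{\pi(i)}$, where the labeling functions $y_1,\dots,y_K:\cX\to[M]$ and the assignment $\pi:[N]\to[K]$ are unknown. Its risk is $R_i(f)=\Pr_{x\sim\cD_i}[f(x)\ne y_{\pi(i)}(x)]$. Only client $i$ knows its class $\cH_i$, and only the server knows its class $\cH_S$. Everyone sees a pool $U=(u_1,\dots,u_n)$ drawn i.i.d.\ from a distribution $\cQ$. The \emph{pseudo-labels} of a model $f$ are $f(U)\in[M]^n$.

\begin{assumption}[Capacity]\label{cond:cap}
Each class has at most $e^d$ members. Moreover, $y_k\in\cH_S$ for all $k$, and $y_{\pi(i)}\in\cH_i$ for all $i$.
\end{assumption}
\begin{assumption}[Coverage]\label{cond:cov}
$\cD_i(E)\le w\,\cQ(E)$ for all clients $i$ and events $E$.
\end{assumption}
Any architecture whose parameters occupy $d$ bits meets the size bound. The parties know $N,K,d,w$ (upper bounds suffice), but not the distributions or their density ratios. Proposition~\ref{prop:ext} relaxes Condition~\ref{cond:cap} in three ways.

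Clients draw labeled examples on demand, and the \emph{label cost} is the total number drawn. Corollary~\ref{cor:fixed} treats datasets fixed in advance. Each client talks to the server over its own link. As usual, the bits already sent on a link determine who sends the next one. The \emph{communication cost} is the largest number of bits on any link.

\smallskip
\noindent\textbf{Learning Objective:} Given $\eps\le1/8$ and $\delta\le1/3$, with probability at least $1-\delta$ every client should output a model $f_i$ with $R_i(f_i)\le\eps$. This also bounds the \emph{personalization risk} $R^\dagger=\frac1N\sum_iR_i(f_i)$. We write $\lambda=\ln(N/\delta)$.

\section{Algorithmic Approach}

The server maintains one distribution $W$ over pseudo-label vectors, initially uniform on $\cH_S(U)=\{h(U):h\in\cH_S\}$. It never clusters the clients. Instead, it tries to raise the weights of all $K$ true vectors $y_k(U)$. TALOS consists of an alignment routine and a client session that calls it at most twice. A parameter $b$ trades communication for labels, and we set
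\[
\gamma=e^{-16b},\qquad m=\lceil320b/\eps\rceil,\qquad \kappa=\eps/1000 .
\]

\subsection{The Alignment Routine}

For $r\in\{1,m\}$, indices $S\in[n]^r$ and labels $a\in[M]^r$, define a test on vectors $z\in[M]^n$ by
\[
T_{S,a}(z)=\mathbf 1\{z_{S_l}=a_l\text{ for all }l\le r\}.
\]
Let $\cT$ consist of these tests and their complements $1-T_{S,a}$, so that $|\cT|\le4(nM)^m$. For a distribution $\rho$ and a function $\phi$, write $\rho(\phi)=\E_\rho\phi$. Put
\[
L=\Big\lfloor\frac{32\ln|\cT|}{\gamma^2}\Big\rfloor+1,\qquad
\beta=\frac{8\ln|\cT|}{\gamma},\qquad
\Phi(v)=\frac1\beta\ln\sum_{T\in\cT}e^{\beta v_T}.
\]
An \emph{ensemble} is a list of $L$ vectors, identified with its empirical distribution.

In each round of Algorithm~\ref{alg:align}, the server sends an ensemble. The client distills it under the loss $\Phi$ and returns the result. If the fit is poor, the server moves its distribution in the direction of the discrepancy.

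\begin{algorithm}[t]
\KwIn{The server's distribution $W$; the client's set $A\subseteq[M]^n$.}
$W_0=W$; $\cK_0=$ all distributions on $[M]^n$\;
\For{$t=0,1,2,\dots$}{
The server sends an ensemble $\nu_t$ from the support of $W_t$ with $\max_T|\nu_t(T)-W_t(T)|\le\gamma/8$\;
The client returns an ensemble $\mu_t$ from $A$ that minimizes $\Phi(v)$, where $v_T=\mu_t(T)-\nu_t(T)$\;
\lIf{$\max_Tv_T\le\gamma/2$}{\Return $(W_t,\mu_t)$}
$\phi_t=\sum_Tq_TT$, for the probability vector $q_T\propto e^{\beta v_T}$\;
$\cK_{t+1}=\{\rho\in\cK_t:\rho(\phi_t)\ge W_t(\phi_t)+\gamma/8\}$\;
$W_{t+1}=\arg\min_{\rho\in\cK_{t+1}}\KL(\rho\|W)$\;
}
\caption{$\Align(W,A)$. Ties are broken by a fixed rule.}
\label{alg:align}
\end{algorithm}

\subsection{The Client Session}

Clients are served in any fixed order. The session of client $i$ has four steps.

\smallskip
\noindent\textbf{Step 1: Label-Free Alignment.}
Run $(W',\mu')=\Align(W,\cH_i(U))$. The client keeps the $L$ models behind $\mu'$.

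\smallskip
\noindent\textbf{Step 2: Local Validation.}
The client draws $\lceil2\ln(8NL/\delta)/\kappa\rceil$ labeled examples. If one of its $L$ models has empirical error at most $\eps/4$, it outputs that model, and the session ends with $W$ unchanged.

\smallskip
\noindent\textbf{Step 3: Local Training.}
Otherwise the client becomes a \emph{contributor}. It draws $\lceil2(d+\ln(8N/\delta))/\kappa\rceil$ new labeled examples, forms the set $V\subseteq\cH_i$ of models consistent with them, and outputs any member of $V$.

\smallskip
\noindent\textbf{Step 4: Server-Side Update.}
Run $(W'',\mu'')=\Align(W',V(U))$. The server replaces $W$ by $(1-e^{-b})W+e^{-b}W''$.

\smallskip
Apart from one bit announcing the outcome of Step 2, every message is a list of hard pseudo-labels of models in the sender's own class.

\section{Personalization Guarantees}

We first state what alignment achieves, then bound the label cost of TALOS, and finally show that the cost is optimal. All proofs are in Appendix~\ref{app:proofs}.

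\subsection{Alignment}

\begin{lemma}\label{lem:align}
Let $z^*\in A$ and $W(z^*)>0$. Then $\Align(W,A)$ stops within $1+32\gamma^{-2}\ln(1/W(z^*))$ rounds, and its output $(W^+,\mu)$ satisfies the following.
\begin{enumerate}
\item[(i)] $\ln\big(W^+(z^*)/W(z^*)\big)\ge\KL(W^+\|W)$.
\item[(ii)] For every distribution $P$ on $[n]$, with $\err(z)=\Pr_{j\sim P}[z_j\ne z^*_j]$,
\[
\big|\E_\mu(1-\err)^r-\E_{W^+}(1-\err)^r\big|\le\gamma\qquad\text{for }r\in\{1,m\}.
\]
\end{enumerate}
\end{lemma}
Part (ii) holds for every $P$, including the unknown one that represents $\cD_i$. Its case $r=1$ matches averaged soft labels. Its case $r=m$ says more: if the server puts weight $\sqrt\gamma$ on vectors that are very accurate under $P$, then some member of the client's ensemble is accurate under $P$.

\subsection{Label Complexity}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that the following holds under Conditions~\ref{cond:cap} and~\ref{cond:cov}. Let $n=\lceil cw(d+\lambda)/\eps\rceil$ and $b\ge\ln(KnM)$. With probability at least $1-\delta$:
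\begin{enumerate}
\item[(a)] every client outputs $f_i\in\cH_i$ with $R_i(f_i)\le\eps$;
\item[(b)] there are at most $Kd/b$ contributors, and each other client draws $O((b+\lambda)/\eps)$ labels;
\item[(c)] each link carries at most $e^{cb}$ bits.
\end{enumerate}
In particular, the label cost is $O\big((N(b+\lambda)+d\min\{N,Kd/b\})/\eps\big)$.
\end{theorem}
The reason is that a failed validation certifies that $W'$ has little weight on vectors accurate for this client, whereas $W''$ puts at least half its weight on them. Hence $\KL(W''\|W')$ is large, and Lemma~\ref{lem:align}(i) turns this into a large increase in the weight of the true vector.

For $b=\ln(KnM)$, communication is polynomial in $K,d,w,M,1/\eps$ and $\lambda$. The shift $w$ between public and private data enters the pool size linearly, but enters the label cost only logarithmically.

\begin{corollary}[Personalization Risk with Fixed Datasets]\label{cor:fixed}
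Suppose every client holds the $O((b+\lambda)/\eps)$ examples of Step 2 and, independently with probability $p$, also the $O((d+\lambda)/\eps)$ examples of Step 3. A client that lacks the latter skips Steps 3 and 4. Then
\[
\E R^\dagger\le\eps+\delta+\frac{Kd/b+1}{pN}.
\]
\end{corollary}
The risk thus approaches $\eps+\delta$ as the federation grows, even if most clients have far too few labels to learn alone.

\begin{proposition}\label{prop:ext}
Theorem~\ref{thm:upper} extends to each of the following settings, with the changes to TALOS given in the proof.
\begin{enumerate}
\item[(i)] \emph{Infinite classes.} $M=2$ and $d$ bounds the VC dimensions. There are at most $Kd$ contributors, and $d\ln(1/\eps)$ replaces $d$ in $n$ and in Step 3.
\item[(ii)] \emph{Approximate models.} With $\sigma=10^{-5}\eps$, client $i$'s labels differ from $y_{\pi(i)}$ with probability at most $\sigma$, and $\cH_i$ need only contain some $f$ with $\cQ(f\ne y_{\pi(i)})\le\sigma/w$.
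\item[(iii)] \emph{Locally adequate models.} $\cH_i$ need only contain some $f$ with $R_i(f)=0$, provided client $i$ knows its importance weights $d\cD_i/d\cQ$.
\item[(iv)] \emph{Parallel sessions.} The whole federation finishes in $e^{O(b)}$ rounds.
\end{enumerate}
\end{proposition}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $d,C$ be positive integers with $d\le C\le10^{-7}e^{d/4}$, and let $K\le e^{d/2}$. There is a family of binary instances satisfying Conditions~\ref{cond:cap} and~\ref{cond:cov} with $w=\max\{2,\eps d\}$ that has the following property. If a protocol has communication cost at most $C$, and each client reaches risk at most $\eps$ with probability at least $2/3$, then on some instance its expected label cost is at least
\[
\frac d{96\eps}\,\min\Big\{N,\ \frac{Kd}{4\ln(10^7C)}\Big\}.
\]
This holds for arbitrary messages, output models and pool size, even if $\cQ$, all $\cD_i$, and $\pi$ are known. With $C$ replaced by $3N^2C$ in the range and the bound, half the bound holds for protocols that only achieve $\E R^\dagger\le\eps/12$.
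\end{theorem}
So in the worst case, fewer than about $Kd/\ln C$ clients gain only a constant factor over local training. The hard inputs have $O(Cd)$ bits. Some such length is necessary, since an unrestricted protocol could otherwise transmit its data.

\begin{corollary}[Minimax Label Cost]\label{cor:minimax}
Let $\delta=1/3$, $K\ge2$, $w\ge\max\{2,\eps d\}$ and $(KnM)^c\le C\le10^{-7}e^{d/4}$, with $n,c$ as in Theorem~\ref{thm:upper}. Put $D=d\min\{N,Kd/\ln C\}$. In the worst case over input spaces, the minimax label cost with communication cost $C$ is
\[
\Omega\Big(\frac{D+N}\eps\Big)\qquad\text{and}\qquad O\Big(\frac{D+N\ln(NC)}\eps\Big).
\]
\end{corollary}

\subsection{The Price of Private Architectures}

A contributor in TALOS spends about $d/\eps$ labels to raise the log-weight of the truth by about $b$. A client that knows $\cH_S$ can do better: it can spend labels in proportion to the increase it produces.

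\begin{theorem}\label{thm:public}
Assume Conditions~\ref{cond:cap} and~\ref{cond:cov}, and suppose that every client knows $\cH_S$ and can draw unlabeled inputs from its own distribution. Let $\ell=\ln(NdM/(\eps\delta))$. There is a protocol that, with probability at least $1-\delta$, gives every client a weighted vote over $\cH_S$ of risk at most $\eps$, at label cost
\[
O\big((Kd\,\ell^2+N\ell^5)/\eps\big).
\]
Its messages consist of pool indices and soft labels for them. The pool size, communication cost and number of unlabeled inputs per client are polynomial in $K,d,w,M,1/\eps,\ell$.
\end{theorem}
Theorem~\ref{thm:lower} already allows clients to know their input distributions, so unlabeled data cannot explain the difference. At $N=Kd$, the two settings differ by a factor of $d$, up to logarithms.

\section{Conclusion}

We have determined the label cost of model-agnostic personalized FL for general model classes. Pseudo-labels are an optimal form of communication up to logarithmic factors, and a bounded number of data-rich clients can serve any number of data-poor ones. Keeping the architectures private has an unavoidable worst-case price, which TALOS attains. Our protocols search over entire classes and use ensembles of large polynomial size, and we have not evaluated them empirically. Whether similar guarantees are possible with polynomially many calls to a training oracle remains open.

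\appendix
\section{Notation Table}

\begin{center}
\begin{tabular}{l@{\qquad}l}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$N,K,M$ & Numbers of clients, labeling functions and labels\\
$\cH_i,\cH_S,d$ & Client and server classes, bound on their log-cardinality\\
$U,n,\cQ,w$ & Public pool, its size and distribution, coverage constant\\
$\eps,\delta,\lambda$ & Target risk, failure probability, $\ln(N/\delta)$\\
$C,b$ & Bits per link, trade-off parameter\\
$\cT,m,\gamma,L$ & Tests, tuple length, alignment tolerance, ensemble size\\
$W,W',W''$ & Server distribution, outputs of Steps 1 and 4\\
\bottomrule
\end{tabular}
\end{center}
Other symbols are local to the subsection that defines them.

\section{Omitted Proofs}\label{app:proofs}

\subsection{Standard Tools}

\noindent\textbf{Concentration.}
Let $X_1,\dots,X_s\in[0,\Lambda]$ be an adapted sequence with conditional means $\bar X_t$, and let $0<a\le1$. Each of the following holds with probability at least $1-\delta'$:
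\begin{equation}\label{eq:chernoff}
\begin{split}
\textstyle\sum_tX_t&\le(1+a)\textstyle\sum_t\bar X_t+2\Lambda\ln(1/\delta')/a,\\
\textstyle\sum_t\bar X_t&\le(1+a)\textstyle\sum_tX_t+2\Lambda\ln(1/\delta')/a.
\end{split}
\end{equation}
To see this, rescale to $\Lambda=1$ and apply Markov's inequality to the supermartingales $\exp(u\sum X_t-(e^u-1)\sum\bar X_t)$ with $u=\pm a$.

Call a sample \emph{$\kappa$-accurate} for a family of events if the probability $p$ and frequency $\hat p$ of each satisfy $p\le2\hat p+\kappa$ and $\hat p\le2p+\kappa$. By~\eqref{eq:chernoff}, an i.i.d.\ sample of size at least $2\ln(2F/\delta')/\kappa$ is $\kappa$-accurate for $F$ fixed events with probability at least $1-\delta'$. Accuracy for a set of models refers to their error events.

\smallskip
\noindent\textbf{Hidden Subsample.}
Put each $j\in[n]$ into a set $I_i$ independently with probability $\frac1w\frac{d\cD_i}{d\cQ}(u_j)$. Then $|I_i|$ is binomial with mean $n/w$, so $|I_i|\ge n/(2w)$ except with probability $e^{-n/(8w)}$. Given $I_i$, the inputs $(u_j)_{j\in I_i}$ are i.i.d.\ from $\cD_i$.

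\smallskip
\noindent\textbf{Pythagorean Inequality}~\cite{csiszar}\textbf{.}
Suppose $W^+$ minimizes $\KL(\cdot\|W)$ over a closed convex set $\cK$ of distributions on a finite set, and the minimum is finite. Then
\begin{equation}\label{eq:pyth}
\KL(\rho\|W)\ge\KL(\rho\|W^+)+\KL(W^+\|W)\qquad\text{for all }\rho\in\cK.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:align}}

\begin{proof}
The server's ensemble exists. Indeed, by Hoeffding's inequality and closure of $\cT$ under complements, $L$ independent draws from $W_t$ violate the requirement with probability at most $|\cT|e^{-L\gamma^2/32}<1$.

Consider a round that does not stop. We claim that
\begin{equation}\label{eq:cut}
\phi_t(z)\ge W_t(\phi_t)+\gamma/8\qquad\text{for every }z\in A.
\end{equation}
Hoeffding's lemma gives $\Phi(v+u)\le\Phi(v)+\langle q,u\rangle+\beta\|u\|_\infty^2/2$. Replacing the $l$-th member $z^l$ of $\mu_t$ by $z$ changes $v$ by $u_T=(T(z)-T(z^l))/L$, and cannot decrease $\Phi$. Hence $\phi_t(z)-\phi_t(z^l)\ge-\beta/(2L)\ge-\gamma/8$. Averaging over $l$,
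\[
\phi_t(z)\ge\mu_t(\phi_t)-\gamma/8.
\]
Next, $\Phi(v)-\langle q,v\rangle$ equals the entropy of $q$ divided by $\beta$, which is at most $\gamma/8$. Since $\Phi(v)\ge\max_Tv_T>\gamma/2$,
\[
\mu_t(\phi_t)-\nu_t(\phi_t)=\langle q,v\rangle\ge3\gamma/8.
\]
Finally, $\nu_t(\phi_t)\ge W_t(\phi_t)-\gamma/8$. These three inequalities give~\eqref{eq:cut}.

By~\eqref{eq:cut}, the point mass at $z^*$ lies in every $\cK_t$, so every projection is well defined. Applying~\eqref{eq:pyth} to this point mass gives
\begin{equation}\label{eq:gain}
\ln\frac1{W(z^*)}\ge\ln\frac1{W_t(z^*)}+\KL(W_t\|W),
\end{equation}
which is (i).

Since $\phi_t$ takes values in $[0,1]$, the total variation distance between $W_{t+1}$ and $W_t$ is at least $\gamma/8$. As $W_{t+1}\in\cK_t$, inequality~\eqref{eq:pyth} and Pinsker's inequality give $\KL(W_{t+1}\|W)\ge\KL(W_t\|W)+\gamma^2/32$. Together with~\eqref{eq:gain}, this bounds the number of rounds.

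On stopping, $|\mu(T)-W^+(T)|\le\gamma/2+\gamma/8\le\gamma$ for every test. Draw $S\sim P^r$ and let $a=z^*_S$. Then $\E_ST_{S,a}(z)=(1-\err(z))^r$ for every $z$, so averaging over $S$ proves (ii).\qed
\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[of Thm.~\ref{thm:upper}]
Take $c\ge1000$, so that $b\ge2$ and $\gamma\le1/n\le\kappa$. For $c$ large enough, each of the following fails with probability at most $\delta/(4N)$ for a given client $i$:
\begin{itemize}
\item $|I_i|\ge n/(2w)$;
\item given this, the hidden subsample is $\kappa$-accurate for $\cH_i$;
\item the sample of Step 2 is $\kappa$-accurate for the $L$ models of Step 1, which are chosen before it is drawn;
\item the sample of Step 3 is $\kappa$-accurate for $\cH_i$.
\end{itemize}
Assume that none fails. A model output in Step 2 has risk at most $\eps/2+\kappa$, and every member of $V$ has risk at most $\kappa$. This proves (a).

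Fix a contributor $i$. Let $z^*=y_{\pi(i)}(U)$, and define $\err$ with $P$ uniform on $I_i$. We use three facts.
\begin{enumerate}
\item[(F1)] $z^*$ lies in both sets passed to \Align, and $W(z^*)>0$. This follows from Condition~\ref{cond:cap} and the form of the update in Step 4.
\item[(F2)] Every $z$ in $\mu'$ has $\err(z)\ge\eps/20$. Indeed, its model has empirical error above $\eps/4$, hence risk above $\eps/8-\kappa/2$, hence $\err(z)>\eps/16-3\kappa/4$.
\item[(F3)] Every $z$ in $\mu''$ has $\err(z)\le3\kappa$, since its model has risk at most $\kappa$.
\end{enumerate}
Let $G=\{z:\err(z)\le8\kappa\}$. By (F2) and Lemma~\ref{lem:align}(ii) with $r=m$,
\[
W'(G)(1-8\kappa)^m\le\E_{W'}(1-\err)^m\le e^{-m\eps/20}+\gamma\le2e^{-16b}.
\]
Since $m\le321b/\eps$, we have $(1-8\kappa)^{-m}\le e^{16\kappa m}\le e^{6b}$. Thus $W'(G)\le2e^{-10b}$.

By (F3) and Lemma~\ref{lem:align}(ii) with $r=1$, we have $\E_{W''}\err\le3\kappa+\gamma\le4\kappa$. Markov's inequality gives $W''(G)\ge1/2$. By the data processing inequality for the indicator of $G$,
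\[
\KL(W''\|W')\ge W''(G)\ln\frac1{W'(G)}-\ln2\ge5b-\tfrac32\ln2\ge3b.
\]
Applying Lemma~\ref{lem:align}(i) to both calls yields $W''(z^*)\ge e^{3b}W'(z^*)\ge e^{3b}W(z^*)$.

Now consider the potential
\[
\Psi=\sum_{k=1}^K\ln\frac1{W(y_k(U))}.
\]
It is nonnegative and initially at most $Kd$. Step 4 lowers the term of $\pi(i)$ by at least $2b$. It raises each other term by at most $-\ln(1-e^{-b})\le2e^{-b}$, for a total of at most $2Ke^{-b}\le2\le b$. So each contributor lowers $\Psi$ by at least $b$, and there are at most $Kd/b$ contributors.

Each of $K,n,M,d,1/\eps$ is at most $e^b$, so $L=e^{O(b)}$. This gives the label counts. Since $\Psi\le Kd$ throughout, each call of \Align\ takes at most $1+32Kd/\gamma^2$ rounds of $2Ln\lceil\log_2M\rceil$ bits. This proves (c).\qed
\end{proof}

\begin{proof}[of Cor.~\ref{cor:fixed}]
Let $Z_i$ indicate that client $i$ holds the second dataset. Let $F_i$ indicate that it fails Step 2 and that at most $Kd/b$ earlier clients completed Step 4. Then $\sum_iF_iZ_i\le Kd/b+1$ always, and $Z_i$ is independent of $F_i$. Hence $\E\sum_iF_i\le(Kd/b+1)/p$. On the good event of the preceding proof, at most $Kd/b$ clients complete Step 4, so every client with $F_i=0$ passes Step 2 and has risk at most $\eps$. Bounding all other risks by $1$ gives the claim.\qed
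\end{proof}

\begin{proof}[of Prop.~\ref{prop:ext}]
(i) Sauer's lemma gives $|\cH_S(U)|\le(n+1)^d\le e^{db}$, so initially $\Psi\le Kdb$. Under the usual measurability conditions, $O((d\ln(1/\kappa)+\ln(1/\delta'))/\kappa)$ examples are $\kappa$-accurate for a class of VC dimension $d$ with probability $1-\delta'$~\cite{lls}. The rest of the proof is unchanged.

(ii) Attach to each model $f$ all vectors within Hamming distance $3\sigma n/w$ of $f(U)$, and pass the attached vectors to \Align. Let $V$ be the models with empirical error at most $5\sigma$. Enlarge the pool and samples by constant factors so that they are $\sigma$-accurate. Here the risk and the labeled samples refer to the noisy labels, while $\err$ refers to $y_{\pi(i)}$.

The promised model has risk at most $2\sigma$, so it lies in $V$. By~\eqref{eq:chernoff}, $z^*$ is attached to it, except on one more event that we add to the union bound. This gives (F1). Since $|I_i|\ge n/(2w)$, passing from $f(U)$ to an attached vector changes $\err$ by at most $6\sigma$. Also, the risk of $f$ is within $\sigma$ of $\cD_i(f\ne y_{\pi(i)})$. Failed validation therefore implies $\err\ge\eps/16-8\sigma$, which gives (F2). Members of $V$ have risk at most $11\sigma$, so their attached vectors have $\err\le31\sigma$, which gives (F3).

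(iii) The client generates $I_i$ itself and attaches to $f$ all vectors that agree with $f(U)$ on $I_i$. Almost surely $z^*$ is attached to the promised model, which lies in $V$. Attachment does not change $\err$, so (F1)--(F3) hold.

(iv) In each phase, all unserved clients run Steps 1 and 2 in parallel, reusing their validation samples. The failing client of lowest index then runs Steps 3 and 4. While client $i$ is unserved, all previous contributors have lower index. The distributions $W$ that it meets are thus those of the run on clients $1,\dots,i-1$ alone. There are at most $N$ of these, and they are independent of its samples. A union bound over $NL$ models enlarges Step 2 by a constant factor. The potential argument then allows at most $Kd/b+1$ phases.\qed
\end{proof}

\subsection{Proofs of the Lower Bounds}

Put $B=10^7C\le e^{d/4}$, $R=\lfloor e^{d/2}\rfloor$ and $s=\lfloor d/4\rfloor$, and note that $C\ge d\ge64$. Fix a set $\Omega\subseteq\F_2^{4Cd}$ of $R$ vectors, any $4C$ of which are linearly independent. It can be built greedily, since each step excludes at most $R^{4C}<2^{4Cd}$ vectors.

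The next lemma shows that a short list containing the answer is of no use to a party that cannot afford to receive it.

\begin{lemma}\label{lem:planted}
Alice holds a list $(a_1,\dots,a_B)$ of independent uniform elements of $\Omega$, and $\theta$ is a uniformly random entry of the list. Bob holds $s$ examples $(x,\langle\theta,x\rangle)$ with independent uniform $x\in\F_2^{4Cd}$. After they exchange at most $C$ bits, Bob names $\theta$ with probability at most $1/3$.
\end{lemma}

\begin{proof}
Fix the protocol's randomness, and extend it arbitrarily to all pairs of inputs. Append Bob's answer to the transcript. As $R\le2^C$, there are at most $4^C$ transcripts.

Call a party's input \emph{null} if it is uniformly distributed; for Bob, this means that the labels are independent fair bits. Given $\theta=\omega$, the two inputs are independent, and their densities relative to the null laws are
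\[
\frac RB\,\#\{j:a_j=\omega\}\qquad\text{and}\qquad2^s\xi_\omega,
\]
where $\xi_\omega$ indicates that $\omega$ is consistent with Bob's examples. Call these laws \emph{planted}. Let $\Pi^\omega_{uv}$ be the law of the transcript, where $u=1$ if Alice's input is planted and $u=0$ if it is null, and likewise $v$ for Bob. The law $\Pi_{00}$ does not depend on $\omega$.

We first show that planting one input is nearly undetectable. Let $g_\omega$ be either density and $\Pi^\omega$ the corresponding law, $\Pi^\omega_{10}$ or $\Pi^\omega_{01}$. For a transcript $\tau$, put
\[
\Omega_\tau=\{\omega:\Pi^\omega(\tau)>\Pi_{00}(\tau)\},\qquad
Y_\tau=\frac1R\sum_{\omega\in\Omega_\tau}(g_\omega-1).
\]
With expectations taken over null inputs,
\begin{equation}\label{eq:max}
\frac1R\sum_\omega\TV(\Pi^\omega,\Pi_{00})=\sum_\tau\E\big[\mathbf 1\{\text{the transcript is }\tau\}\,Y_\tau\big]\le\E\max_\tau Y_\tau.
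\end{equation}
For Alice, $Y_\tau$ is a centered average of $B$ independent indicators. The sub-Gaussian maximal inequality bounds~\eqref{eq:max} by $\sqrt{\ln(4^C)/(2B)}\le1/100$.

For Bob, the $\xi_\omega$ have mean $2^{-s}$ and are $k$-wise independent with $k=4C$, by the choice of $\Omega$. We use the inequality of Bellare and Rompel~\cite{br}: if $k\ge4$ is even and $X$ is a sum of $k$-wise independent $[0,1]$ variables, then
\[
\Pr[|X-\E X|\ge t]\le8\big((k\E X+k^2)/t^2\big)^{k/2}.
\]
Let $\mu=R2^{-s}$, so that $\mu\ge e^{d/4}\ge10^6k$. Then $Y_\tau=(X-\E X)/\mu$, where $X=\sum_{\omega\in\Omega_\tau}\xi_\omega$ and $\E X\le\mu$. Taking $t=\mu/200$ gives $\Pr[Y_\tau\ge1/200]\le8\cdot2^{-4C}$. Since $Y_\tau\le2^s\le2^C$, the quantity~\eqref{eq:max} is at most $1/200+2^C\cdot4^C\cdot8\cdot2^{-4C}\le1/100$.

We now plant both inputs. Let $H$ be the Hellinger distance, defined by $H^2(P,P')=1-\sum_\tau\sqrt{P(\tau)P'(\tau)}$, so that $H^2\le\TV\le\sqrt2H$. The inputs leading to a transcript form a rectangle, so $\Pi^\omega_{11}(\tau)\Pi_{00}(\tau)=\Pi^\omega_{10}(\tau)\Pi^\omega_{01}(\tau)$. Therefore
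\[
H(\Pi^\omega_{11},\Pi_{00})=H(\Pi^\omega_{10},\Pi^\omega_{01})\le\sqrt{\TV(\Pi^\omega_{10},\Pi_{00})}+\sqrt{\TV(\Pi^\omega_{01},\Pi_{00})}.
\]
By Jensen's inequality, the average of $\TV(\Pi^\omega_{11},\Pi_{00})$ over $\omega$ is at most $\sqrt2/5$. Under $\Pi_{00}$, Bob's answer equals a uniform $\omega$ with probability $1/R$. Since $\theta$ is uniform on $\Omega$, he succeeds with probability at most $\sqrt2/5+1/R<1/3$.\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:lower}]
\emph{The instance.} Let $J=\lfloor d/(2\ln B)\rfloor$, so that $d/(4\ln B)\le J\le d/32$. The input space consists of a point $\bot$ and the blocks $\{j\}\times\F_2^{4Cd}$ for $j\in[J]$. For $\boldsymbol\theta\in\Omega^J$, define $g_{\boldsymbol\theta}(\bot)=0$ and $g_{\boldsymbol\theta}(j,x)=\langle\theta_j,x\rangle$. We describe classes by their sets of parameters.

For each $(k,j)\in[K]\times[J]$, independently draw a list $A_{kj}$ and an entry $\theta_{kj}$ as in Lemma~\ref{lem:planted}. The function $y_k$ has parameter $(\theta_{k1},\dots,\theta_{kJ})$, and the server's class is $\bigcup_kA_{k1}\times\dots\times A_{kJ}$.

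Assign distinct pairs $(k,j)$ to $\min\{N,KJ\}$ clients. Client $(k,j)$ has labeling function $y_k$. Its distribution puts mass $8\eps$ uniformly on block $j$ and the rest on $\bot$. Its class is $A_{k1}\times\dots\times A_{kJ}$ \emph{with the $j$-th factor replaced by $\Omega$}. Any remaining clients have the server's class, labeling function $y_1$, and all their mass on $\bot$.

The classes have size at most $\max\{K,R\}B^J\le e^d$ and contain the required functions. Let $\cQ$ put mass $1/2$ on $\bot$ and spread the rest uniformly. The density ratios are then at most $\max\{2,16\eps J\}\le w$.

\emph{The reduction.} Fix client $(k,j)$, and let $E$ be its expected number of draws on the random instance. Treat the pool, and the lists and entries of all other pairs, as public randomness. Bob can simulate this client, because its class does not involve $A_{kj}$. Alice, holding $A_{kj}$, can simulate everyone else, because no other client's examples involve $\theta_{kj}$.

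For each draw, Bob uses his next example with probability $8\eps$, and $(\bot,0)$ otherwise. If he runs out of examples, he continues arbitrarily. The client's expected number of draws from block $j$ is $8\eps E$, so this happens with probability at most $8\eps E/(s+1)$.

A model of risk at most $\eps$ errs on at most $1/8$ of block $j$. Distinct parities disagree on half of it, so such a model determines $\theta_{kj}$. Lemma~\ref{lem:planted} gives
\[
\frac23\le\frac13+\frac{8\eps E}{s+1},\qquad\text{and hence}\qquad E\ge\frac{s+1}{24\eps}\ge\frac d{96\eps}.
\]
Summing over the $\min\{N,KJ\}$ clients bounds the average label cost over instances, and thus the cost on some instance.

\emph{Personalization risk.} Use the construction with $3N^2C$ in place of $C$, and split all clients as evenly as possible among $\min\{N,KJ\}$ pairs. If $\E R^\dagger\le\eps/12$, the average over groups of their mean expected risk is at most $\eps/6$. So at least half of the groups contain a client of expected risk at most $\eps/3$, which succeeds with probability at least $2/3$ on the random instance. Let Bob simulate such a group. Tagging each bit with its link, he exchanges at most $3N^2C$ bits with Alice. The same reduction shows that the group draws at least $d/(96\eps)$ labels in expectation.\qed
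\end{proof}

\begin{proof}[of Cor.~\ref{cor:minimax}]
For the upper bound, run TALOS with $b=(\ln C)/c$, halting if a budget of Theorem~\ref{thm:upper} is about to be exceeded. Theorem~\ref{thm:lower} gives $\Omega(D/\eps)$. For $\Omega(N/\eps)$, take two labeling functions that differ only at a point of mass $2\eps$, and assign them to clients by independent fair coins. To succeed with probability $2/3$, a client must draw this point with probability at least $1/3$. This takes at least $1/(6\eps)$ draws in expectation.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:public}}

\begin{proof}
We may assume $K\le N$. Put
\[
\Delta=d+\ln(N+1),\quad J=\lceil\log_2(2\Delta)\rceil,\quad a=\frac1{100J},\quad\sigma=\frac{a\eps}2,\quad\Lambda=\ln\frac M\sigma.
\]
Let $\delta'=e^{-c_1\ell}$ and $s=\lceil\log_2(1/\delta')\rceil$. We will exclude $O(NJs)$ events of probability at most $\delta'$ each, which total at most $\delta$ for a large constant $c_1$. Let
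\[
r=\lceil c_2(d+\ell)\rceil,\qquad m_j=2^j\lceil c_2\ell^4/\eps\rceil,\qquad\theta_j=\eps/2-50\sigma j\qquad(0\le j\le J).
\]
Note that $\theta_J=\eps/4$. Since $J,s,\Lambda=O(\ell)$, a large constant $c_2$ ensures
\begin{equation}\label{eq:params}
\frac{2\Lambda\ln(1/\delta')}{a\,m_0}\le\sigma,\qquad20\sigma m_0\ge\ln(r(N+1))\ge1,\qquad\theta_Jm_J\ge\Delta.
\end{equation}

The server maintains a measure $\Gamma$ on $\cH_S$. It starts as the uniform distribution, and each session adds at most one probability distribution to it. Let $W$ be its normalization. Then $e^{-d}\le\Gamma(y_k)\le N+1$ and $W(y_k)\ge e^{-\Delta}$ for all $k$. A session starts with the server forwarding all earlier messages, from which the client computes $W$.

Fix client $i$, condition on the past, and write $y=y_{\pi(i)}$. For a tuple $S$ of inputs, let $W[h,S]$ be the weight of the models that agree with $h$ on $S$. Let $G(S)=-\ln W[y,S]$, which is at most $\Delta$ and can be computed from the labels of $S$.

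\smallskip
\noindent\emph{Learning.}
The client keeps $s$ independent streams of labeled examples. At level $j=0,1,\dots$, it extends each stream to length $m_j$. It stops at the first level at which some stream has $G\le\theta_jm_j$. By~\eqref{eq:params}, this happens by level $J$.

For that stream, let $p_t(\cdot|x)$ be the law of $h(x)$ when $h\sim W$ is conditioned to fit the first $t-1$ examples. Define
\[
\tilde p_t=(1-\sigma)p_t+\frac\sigma M,\qquad p=\frac1{m_j}\sum_{t\le m_j}\tilde p_t,\qquad\mathcal L(p)=\E_{x\sim\cD_i}[-\ln p(y(x)|x)].
\]
By the chain rule, $\sum_t-\ln p_t(y(x_t)|x_t)=G$. The corresponding losses of $\tilde p_t$ lie in $[0,\Lambda]$ and exceed those of $p_t$ by at most $2\sigma$ each. Apply~\eqref{eq:chernoff} to every stream and level. By convexity of $\mathcal L$ and~\eqref{eq:params},
\begin{equation}\label{eq:loss}
\mathcal L(p)\le(1+a)(\theta_j+2\sigma)+\sigma\le\theta_j+5\sigma.
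\end{equation}
The client predicts the most likely label under $p$. A mistake at $x$ implies $p(y(x)|x)\le1/2$, so its risk is at most $\mathcal L(p)/\ln2\le\eps$. If $j=0$, the session ends.

\smallskip
\noindent\emph{What the client has learned.}
Suppose $j\ge1$, and put $t=m_{j-1}$ and $g=40\sigma t$. Let $\bar p$ be $p$ with its entries rounded down to integer powers of $e^{-\sigma}$. Say that a $t$-tuple $S$ \emph{supports} $h$ if
\[
\prod_{x\in S}\bar p(h(x)|x)\ge e^g\,W[h,S].
\]
Summing over the labelings of $S$ shows that the models supported by one tuple have total weight at most $e^{-g}$.

We claim that a fresh $S\sim\cD_i^t$ supports $y$ with probability at least $1/4$. At any level where a stream meets the stopping rule with probability above $1/2$, all $s$ streams miss it with probability at most $\delta'$. Exclude these events. Since the client did not stop at level $j-1$, it follows that $G(S)>(\theta_j+50\sigma)t$ with probability at least $1/2$. On the other hand, by~\eqref{eq:chernoff} and~\eqref{eq:loss}, with probability at least $3/4$,
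\[
-\sum_{x\in S}\ln\bar p(y(x)|x)\le t\big[(1+a)(\theta_j+5\sigma)+2\sigma\big]\le(\theta_j+10\sigma)t.
\]
When both hold, $S$ supports $y$. This proves the claim.

\smallskip
\noindent\emph{Sending it through the pool.}
The client draws $r$ unlabeled $t$-tuples from $\cD_i$ and lets $V\subseteq\cH_S$ be the models supported by at least $r/10$ of them. Except with probability $\delta'$, these tuples are $0.01$-accurate for the events ``$S$ supports $h$''. Then $y\in V$, and a fresh tuple supports any given $h\in V$ with probability at least $0.045$.

The pool is divided into segments of $\lceil c_2wrm_J\rceil$ inputs, and each message uses a new segment. The current segment is therefore independent of $W$, $p$ and $V$. Except with probability $2\delta'$, its hidden subsample contains $r$ i.i.d.\ tuples from $\cD_i^t$ that are also $0.01$-accurate. Every $h\in V$ is then supported by at least one of them.

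Thus the client can find, by exhaustive search, \emph{some} $r$ tuples in the segment that together support all of $V$. It sends their indices and the soft labels $\bar p(\cdot|u)$. This message determines the set $V'$ of all models supported by one of the tuples. We have $y\in V'$ and $W(V')\le re^{-g}$. The server adds $W(\cdot\,|V')$ to $\Gamma$.

\smallskip
\noindent\emph{Accounting.}
By~\eqref{eq:params}, the update multiplies $\Gamma(y)$ by at least $e^g/(r(N+1))\ge e^{g/2}$. Since $\Gamma$ never decreases, the values of $g$ sum to at most $2\Delta$ over the clients with a given labeling function. A session with $j\ge1$ uses $sm_j=sg/(20\sigma)$ labels, and one with $j=0$ uses $sm_0$. The label cost is therefore at most
\[
Nsm_0+\frac{sK\Delta}{10\sigma}=O\Big(\frac{N\ell^5+Kd\,\ell^2}\eps\Big).
\]
Since $g\ge2$, there are at most $K\Delta$ messages and segments. Each message has at most $rm_J\le4r\Delta m_0$ indices, and each soft label consists of $M$ integers of size at most $\Lambda/\sigma+1$. The polynomial bounds follow.\qed
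\end{proof}

\end{document}
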